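# The ferromagnetic phase of linear codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phase diagram of finite-temperature decoding is usually computed by averaging over an ensemble of codes. We ask how much of it is fixed, for an arbitrary binary linear code, by the decoding threshold alone. On the Gaussian channel we prove that decoding at inverse temperature $\beta<1$ reduces the tolerable noise variance at most by the factor $\beta(2-\beta)$. The ferromagnetic boundary of every linear code, rescaled by its threshold, lies between the low-rate and high-rate limits of the random codeword model. Neither bound can be improved if the rate is left free. We draw two consequences for the same channel. Capacity-achieving linear codes of small rate $R$ have the free energy of the low-rate random codeword model in all three phases, up to a relative error $O(\sqrt R)$. Linear codes with minimum distance $d\gg\log N$ have twice the error exponent guaranteed by Tillich and Zémor, up to four times the threshold signal-to-noise ratio.

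## 1. Introduction

A probabilistic decoder must be told how noisy the channel is. On the Gaussian and binary symmetric channels, a wrong value makes it work with a power $\beta$ of the posterior distribution. In the correspondence between codes and spin models [1, 2], $\beta$ is an inverse temperature, $\beta=1$ is the Nishimori line [3], and successful decoding is a ferromagnetic phase.

Montanari [4] computed the phase diagram of regular Gallager codes. For large connectivity he reduced them to the *random codeword model* (RCM), a relative of the random energy model [5]; see also [6, 7]. Its ferromagnetic boundary is parallel to the temperature axis for $\beta>1$. For $\beta<1$ it bends towards lower noise, because many unlikely codewords together outweigh the transmitted one.

These computations use the randomness of the code. For an individual code, gauge symmetry shows that no temperature has a better threshold than $\beta=1$. It does not show how much worse a high temperature can be. Suppose, then, that we know only the threshold of a linear code. What can the rest of its ferromagnetic boundary look like?

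We determine the exact range of possibilities at each temperature for the Gaussian channel. Let $w_F^2(\beta)$ be the critical noise variance and $w_c=w_F(1)$. For every sequence of linear codes with $0<w_c<\infty$, and every $0<\beta\le1$,

$$
\beta(2-\beta)\;\le\;\frac{w_F^2(\beta)}{w_c^2}\;\le\;\kappa(\beta)\equiv
\begin{cases}4\beta(1-\beta), & \beta\le 1/2,\\ 1, & \beta\ge 1/2.\end{cases}
\tag{1.1}
$$

The two sides are the RCM boundaries in the limits of rate $0$ and rate $1$. The upper bound is elementary. The lower bound is our main result. It implies that the boundary of every linear code is tangent to the temperature direction at the Nishimori line.

Le Doussal and Harris [8] argued that the temperature direction is a scaling axis at the multicritical point of Ising spin glasses. For recent rigorous work on the boundary below that point, see [9]. The results closest to ours are those of Samorodnitsky [10] and of Hązła, Samorodnitsky and Sberlo [11], who bound the weight enumerator of any linear code by its entropy on the erasure channel. This covers the limit of our inequality in which $\beta$ and the noise vanish together, so that no disorder remains. A related comparison between correctly decoded channels is given in [12]. We know of no earlier bound of the form (1.1) at intermediate temperatures. Our proof combines Nishimori's gauge transformation with Talagrand's transportation inequality [13].

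Section 2 defines the model, and Sec. 3 collects the consequences of gauge symmetry. In Sec. 4 we prove the main inequality, which holds at every block length. In Sec. 5 we show that (1.1) is optimal, and obtain the whole phase diagram of capacity-achieving linear codes in the low-rate limit. Section 6 bounds the error probability and improves the bound of Tillich and Zémor [14]. The Appendices treat the binary symmetric channel, with a non-optimal constant, and show that linearity cannot be dropped.

## 2. The model

A linear code of length $N$ and rate $R>0$ is a subgroup $\mathcal C\subseteq\{\pm1\}^N$ with $2^{NR}$ elements. Products such as $\sigma x$ are componentwise, and $\sigma\cdot x$ is the scalar product. By symmetry we take the transmitted word to be $\mathbf 1=(1,\dots,1)$. For a field $x\in\mathbb R^N$ put

$$
G(x)=\log\sum_{\sigma\in\mathcal C}e^{x\cdot(\sigma-\mathbf 1)},\qquad
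\mu_x(\sigma)=e^{x\cdot(\sigma-\mathbf 1)-G(x)},\qquad
m(x)=\sum_{\sigma\in\mathcal C}\mu_x(\sigma)\,\sigma .
$$

The function $G=-\log\mu_x(\mathbf 1)$ is nonnegative and convex, with $\nabla G=m-\mathbf 1$ and $\partial_i^2G=1-m_i^2$. Its derivatives are bounded, which justifies all differentiations under expectations below.

The Gaussian channel with noise variance $w^2$ has signal-to-noise ratio $\gamma=1/w^2$. It produces the field $h=\sqrt\gamma\,z+\gamma\mathbf 1$, where $z$ is a standard Gaussian vector. We study

$$
\psi(\gamma,\beta)=\mathbb E\,G(\beta h),\qquad H(\gamma)=\psi(\gamma,1).
$$

If $f$ is the free energy density and $f_F=-\gamma$ is that of the ordered state, then $\psi=N\beta(f_F-f)$. A sequence of codes is *ferromagnetic* at $(\gamma,\beta)$ if $\psi/N\to0$. We write $\gamma_F(\beta)=1/w_F^2(\beta)$ for the infimum of such $\gamma$, and $\gamma_c=\gamma_F(1)$.

It is useful to vary the width and the mean of the field separately. Let

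$$
\Psi(a,b)=\mathbb E\,G(az+b\mathbf 1),\qquad
U=\sum_i\mathbb E(1-m_i),\qquad V=\sum_i\mathbb E(1-m_i^2),
$$

where $m=m(az+b\mathbf 1)$. Thus $\psi(\gamma,\beta)=\Psi(\beta\sqrt\gamma,\beta\gamma)$. Since the code is nontrivial, $V>0$. Moreover $2U-V=\mathbb E|m-\mathbf 1|^2\ge0$. Gaussian integration by parts gives

$$
\partial_a\Psi=\mathbb E\,z\cdot(m-\mathbf 1)=aV,\qquad \partial_b\Psi=-U .
\tag{2.1}
$$

In particular $\partial_\gamma\psi=\beta^2V/2-\beta U\le0$ for $\beta\le1$.

We shall use two classical inequalities. Let $P$ be a Gaussian measure on $\mathbb R^N$ with identity covariance, let $\nu$ be a probability measure, and let $D(\nu\|P)$ be the relative entropy.

* **Transportation inequality** [13]. There is a coupling of $\xi\sim\nu$ and $\xi'\sim P$ with $\mathbb E|\xi-\xi'|^2\le 2D(\nu\|P)$.
* **Logarithmic Sobolev inequality** [15]. If $d\nu=e^{\varphi}dP$ with $\varphi$ smooth, then $D(\nu\|P)\le\frac12\int|\nabla\varphi|^2d\nu$.

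## 3. The Nishimori line

Since $\mathcal C$ is a group, every $\sigma\in\mathcal C$ defines a gauge transformation, under which

$$
G(\sigma x)=G(x)-x\cdot(\sigma-\mathbf 1)=-\log\mu_x(\sigma),\qquad m(\sigma x)=\sigma\, m(x).
\tag{3.1}
$$

Let $y=z+\theta\mathbf 1$, so that $\theta y$ is the channel field at $\gamma=\theta^2$. The density $g$ of $y$ satisfies $g(\sigma y)=g(y)e^{\theta y\cdot(\sigma-\mathbf 1)}$. If we draw $\sigma$ from $\mu_{\theta y}$, the pair $(y,\sigma)$ has density

$$
\frac{g(y)\,g(\sigma y)}{\sum_{\tau\in\mathcal C}g(\tau y)},
$$

which is invariant under $y\to\sigma y$. This gives the Nishimori identity in the form we need:

$$
\text{if }\sigma\sim\mu_{\theta y},\text{ then }\sigma y\text{ has the same law as }y.
\tag{3.2}
$$

By (3.1) and (3.2), $\psi(\theta^2,\beta)=-\mathbb E\log\mu_{\beta\theta y}(\sigma)$ with $\sigma\sim\mu_{\theta y}$. Hence $H$ is the conditional entropy of the codeword given the channel output, and $\psi$ is a cross entropy. It follows that

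$$
\psi(\gamma,\beta)\ge H(\gamma)\quad(\beta>0),\qquad
\psi(\gamma,\beta)\le\beta H(\gamma)\quad(\beta\ge1),
\tag{3.3}
$$

where the second bound comes from $G(\beta x)\le\beta G(x)$. So $\gamma_F(\beta)=\gamma_c$ for all $\beta\ge1$.

The first bound can be improved for $\beta\le1/2$. By (2.1), $\Psi(\sqrt t,t+c)$ has $t$-derivative $V/2-U\le0$. Take $c=\beta(1-\beta)\gamma$ and increase $t$ from $\beta^2\gamma$ to $c$. We obtain $\psi(\gamma,\beta)\ge\psi(4c,1/2)\ge H(4c)$. In the notation of (1.1),

$$
\psi(\gamma,\beta)\ge H\big(\kappa(\beta)\gamma\big),\qquad 0<\beta\le1 .
\tag{3.4}
$$

## 4. Above the Nishimori line

We now bound $\psi$ from the other side.

**Theorem 1.** *For every linear code, every $\gamma>0$ and $0<\beta\le1$,*

$$
\psi(\gamma,\beta)\le H\big(\beta(2-\beta)\gamma\big).
\tag{4.1}
$$

*Equivalently, $\Psi(a,b)\le H(2b-a^2)$ whenever $a^2\le b$.*

Equations (3.4) and (4.1) together give (1.1).

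For the proof, fix $\theta>0$ and consider the parabola $2b-a^2=\theta^2$. Put

$$
u(a)=\Psi\Big(a,\frac{\theta^2+a^2}{2}\Big),\qquad 0\le a\le\theta .
$$

Since $u(\theta)=H(\theta^2)$, we must show that $u(\theta)$ is the maximum of $u$. We shall place ourselves at a maximum and look at the channel noise from a codeword sampled there. If the maximum exceeded $H(\theta^2)$, this noise would be closer to a true channel noise than the convexity of $G$ allows.

### 4.1 The maximum on the parabola

By (2.1), $u'(a)=a(V-U)$. At $a=0$ the field is the constant $b=\theta^2/2$, and $V-U=\sum_im_i(1-m_i)$.

In this field every $m_i$ is positive. Indeed, up to a positive factor, $m_i$ equals $\sum_{\sigma\in\mathcal C}\sigma_i\prod_j(1+\sigma_j\tanh b)$. Each monomial in the spins sums over $\mathcal C$ to $0$ or $|\mathcal C|$, and the term $\sigma_i^2\tanh b$ contributes a positive amount. Also, some $m_i$ is smaller than $1$. Therefore $V>U$ near $a=0$, and $0$ is not a maximum point.

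It remains to consider a maximum at some $0<a<\theta$. There

$$
U=V .
\tag{4.2}
$$

Thus the magnetization equals the overlap, as it does on the Nishimori line. Fix this $a$ and write

$$
y=z+\theta\mathbf 1,\qquad x=az+\frac{\theta^2+a^2}{2}\mathbf 1=ay+\eta\mathbf 1,\qquad \eta=\frac{(\theta-a)^2}{2}.
$$

Given $y$, draw $\sigma$ from $\mu_x$. By (2.1) and (4.2),

$$
\mathbb E\,\mathbf 1\cdot(\sigma-\mathbf 1)=-V,\qquad
\mathbb E\,y\cdot(\sigma-\mathbf 1)=aV-\theta U=-(\theta-a)V .
\tag{4.3}
$$

Let $P$ be the law of $y$, let $\nu$ be the law of $\sigma y$, and put $D=D(\nu\|P)$. We estimate $D$ in two ways.

### 4.2 The gauge estimate

Compare the joint laws $g(y)\mu_x(\sigma)$ and $g(y)\mu_{\theta y}(\sigma)$. The map $(y,\sigma)\mapsto\sigma y$ sends the first to $\nu$. By (3.2), it sends the second to $P$. A map cannot increase relative entropy, so

$$
D\le\mathbb E\log\frac{\mu_x(\sigma)}{\mu_{\theta y}(\sigma)}
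=\mathbb E\,(x-\theta y)\cdot(\sigma-\mathbf 1)-u(a)+H(\theta^2).
$$

Here $x-\theta y=-(\theta-a)y+\eta\mathbf 1$. By (4.3) the first term is $(\theta-a)^2V-\eta V=\eta V$. Hence

$$
D\le\eta V-u(a)+H(\theta^2).
\tag{4.4}
$$

### 4.3 The transport estimate

By the transportation inequality, we can enlarge the probability space to carry $y'\sim P$ with $\mathbb E|y'-\sigma y|^2\le2D$. The field $x'=ay'+\eta\mathbf 1$ has the same law as $x$.

We apply the convexity of $G$ at the point $\sigma x$. Writing $m=m(x)$ and using (3.1), we get

$$
G(x')\ge G(\sigma x)+\eta\,(\sigma m-\mathbf 1)\cdot(\mathbf 1-\sigma)+a\,(\sigma m-\mathbf 1)\cdot(y'-\sigma y).
\tag{4.5}
$$

The left-hand side has mean $u(a)$. By (3.1) and (4.3), the first term on the right has mean

$$
\mathbb E\,G(\sigma x)=u(a)+a(\theta-a)V+\eta V .
$$

Since $\mathbb E[\sigma\,|\,y]=m$, we also have

$$
\mathbb E\,(\sigma m-\mathbf 1)\cdot(\mathbf 1-\sigma)=-V,\qquad \mathbb E\,|\sigma m-\mathbf 1|^2=V .
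$$

Thus the second term has mean $-\eta V$. By Cauchy–Schwarz, the third has mean at least $-a\sqrt{2VD}$. Averaging (4.5) gives $a(\theta-a)V\le a\sqrt{2VD}$, that is,

$$
D\ge\eta V .
\tag{4.6}
$$

Comparing (4.4) and (4.6), we find $u(a)\le H(\theta^2)$. This proves Theorem 1. ∎

## 5. The random codeword limit

Put $J(\gamma,\beta)=\mathbb E\log(1+e^{-2\beta h_1})$. For $\beta\le1$, the ferromagnetic boundary of the RCM [4] is

$$
J(\gamma,\beta)=(1-R)\log2 .
\tag{5.1}
$$

We recall why linear codes can reach any given point of this curve. Take $M=N(1-R)$ uniformly random parity checks. Each word other than $\mathbf 1$ satisfies them with probability $2^{-M}$. By Jensen's inequality, the average of $\psi$ over the checks is at most

$$
\mathbb E\log\Big(1+2^{-M}\prod_i(1+e^{-2\beta h_i})\Big).
$$

Under (5.1) this is $O(\sqrt N)$. If the checks are dependent we pass to a subcode of rate $R$, which only lowers $\psi$.

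For any code, Shannon's converse reads

$$
H(\gamma)\ge N\big[J(\gamma,1)-(1-R)\log2\big].
\tag{5.2}
$$

A sequence of codes of limiting rate $R$ is *capacity-achieving* if $\gamma_c$ solves (5.1) with $\beta=1$. Besides random linear codes, examples are polar codes [16] and Reed–Muller codes [17].

### 5.1 Low rate

Write $\theta=\sqrt\gamma$, $a=\beta\theta$ and $\theta_0^2=2R\log2$. Then

$$
-\beta f=\phi(\theta,a)\equiv\frac1N\,\mathbb E\log\sum_{\sigma\in\mathcal C}e^{a(z+\theta\mathbf 1)\cdot\sigma}=a\theta+\frac{\Psi(a,a\theta)}N .
$$

When $R\to0$ with $\theta$ and $a$ of order $\theta_0$, the RCM free energy of [4] reduces to

$$
\phi_0(\theta,a)=\max\{a\theta,\Lambda(a)\},\qquad
\Lambda(a)=\begin{cases}(\theta_0^2+a^2)/2,& a\le\theta_0,\\ a\theta_0,& a\ge\theta_0 .\end{cases}
$$

The three expressions belong to the ferromagnetic, paramagnetic and frozen glassy phases. A single number controls how far a linear code is from this formula.

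**Theorem 2.** *For any linear code, let $\varepsilon=H(\theta_0^2)/(NR\log2)$. Then, at every noise level and every temperature,*

$$
(1-\sqrt\varepsilon)\,\phi_0\le\phi\le(1+\varepsilon)\,\phi_0 .
\tag{5.3}
$$

*For a capacity-achieving sequence of rate $R$, $\limsup_N\varepsilon=O(R)$ as $R\to0$.*

*Proof.* The function $b+\Psi(a,b)/N$ is convex in $b$, and its derivative at $b=0$ is $N^{-1}\sum_i\mathbb E\,m_i(az)$. By (3.1), $\mathbb E\,m_i(az)$ is $1$ if $\sigma_i$ is constant on $\mathcal C$, and $0$ otherwise. So this function is nondecreasing for $b\ge0$, while $\Psi$ itself is nonincreasing. Comparing $b=a\theta$ with $b=\Lambda(a)$, we obtain

$$
\phi\le\phi_0+\Psi(a,\Lambda(a))/N .
$$

For $a\le\theta_0$, Theorem 1 gives $\Psi(a,\Lambda(a))\le H(\theta_0^2)$. For $a\ge\theta_0$, (3.3) gives $\Psi(a,\Lambda(a))\le(a/\theta_0)H(\theta_0^2)$. Both are at most $N\varepsilon\Lambda(a)$, which proves the upper bound.

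For the lower bound, let $P_\vartheta$ be the law of $z+\vartheta\sigma$ with $\sigma$ uniform in $\mathcal C$. Direct computation gives

$$
F(\vartheta)\equiv D(P_\vartheta\|P_0)=\frac N2(\vartheta^2-\theta_0^2)+H(\vartheta^2).
\tag{5.4}
$$

This is nondecreasing in $\vartheta$. Indeed, for $0\le\lambda\le1$ and an independent Gaussian $z'$, the map $y\mapsto\lambda y+\sqrt{1-\lambda^2}\,z'$ sends $P_\vartheta$ to $P_{\lambda\vartheta}$ and fixes $P_0$.

Take $\vartheta=\min(a,\theta_0)$, so that $0\le F(\vartheta)\le N\varepsilon\theta_0^2/2$. We have $\phi(\vartheta,a)\ge\Lambda(a)$. For $a\le\theta_0$ this follows from $F(a)\ge0$, and for $a\ge\theta_0$ from $\Psi\ge0$.

The function $y\mapsto\log\sum_\sigma e^{ay\cdot\sigma}$ is gauge invariant and $a\sqrt N$-Lipschitz. The monotonicity in $b$ and the transportation inequality therefore give

$$
\phi(\theta,a)\ge\phi(0,a)\ge\phi(\vartheta,a)-a\theta_0\sqrt\varepsilon\ge(1-\sqrt\varepsilon)\Lambda(a).
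$$

Since also $\phi\ge a\theta$, (5.3) follows.

Finally, (5.4) shows that $\gamma_c\ge\theta_0^2$. Applying $F(\theta_0)\le F(\sqrt\gamma)$ with $\gamma>\gamma_c$, we get $\limsup\varepsilon\le\gamma_c/\theta_0^2-1$. At capacity this is $O(R)$, because $\log2-J(\gamma,1)=\gamma/2+O(\gamma^2)$. ∎

Now let $\beta\le1$ and $\beta(2-\beta)\gamma\le\theta_0^2$. Then $a\le\theta_0$, and (5.3) gives

$$
\psi/N\ge\tfrac12\big[(1-2\sqrt\varepsilon)\,\theta_0^2-\beta(2-\beta)\gamma\big].
$$

Together with Theorem 1, this shows that every capacity-achieving sequence of linear codes satisfies

$$
w_F^2(\beta)/w_c^2=\beta(2-\beta)\big(1+O(\sqrt R)\big).
$$

The lower bound in (1.1) is therefore optimal.

### 5.2 High rate

For $\beta\le1/2$ we use $\log(1+e^{-2\beta h_1})\le e^{-2\beta h_1}$. For $1/2\le\beta\le1$ we use $\log(1+e^{-2\beta h_1})\le2e^{-h_1}$. In both cases

$$
J(\gamma,\beta)\le2e^{-\kappa(\beta)\gamma/2}.
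$$

On the other hand, $J(\gamma,1)\ge\mathbb P(h_1<0)\log2=e^{-\gamma/2-o(\gamma)}$ for large $\gamma$.

Let $\ell=-\log(1-R)\to\infty$. The codes constructed after (5.1) have $\gamma_F(\beta)\le(2+o(1))\ell/\kappa(\beta)$. By (5.2) they also have $\gamma_c\ge(2-o(1))\ell$. So the upper bound in (1.1) is optimal too.

## 6. Finite size corrections

Reference [4] anticipates exponentially small finite size corrections in the ferromagnetic phase. We obtain an explicit exponent inside the region guaranteed by (1.1).

### 6.1 Moments of the partition function

Theorem 1 is the case of zero replicas of the following bound.

**Theorem 3.** *For every linear code, $0<n\le1$ and $0<t\le b$,*

$$
\frac1n\log\mathbb E\,e^{nG(\sqrt t\,z+b\mathbf 1)}\le H\big(2b-(1+n)t\big).
\tag{6.1}
$$

*Proof.* We follow Gross's method [15] of varying the exponent together with the noise. By continuity we may take $n<1$. For $0<r\le n$ set

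$$
t_r=\frac{(1-n)t}{1-r},\qquad x_r=\sqrt{t_r}\,z+(b-t+t_r)\mathbf 1,\qquad
\Gamma(r)=\frac1r\log\mathbb E\,e^{rG(x_r)} .
$$

Let $\nu_r$ be the law of $z$ tilted by $e^{rG(x_r)}$, and put $Q=\int|m(x_r)-\mathbf 1|^2d\nu_r$.

The explicit dependence on $r$ contributes $r^{-2}D(\nu_r\|P_0)$ to $\Gamma'(r)$. By the logarithmic Sobolev inequality, this is at most $t_rQ/2$.

The dependence through $t_r$ is generated by the operator $\mathcal L=\frac12\Delta+\mathbf 1\cdot\nabla$. Since $\mathcal LG=-\frac12|m-\mathbf 1|^2$, we have

$$
\mathcal L\,e^{rG}=-\tfrac12\,r(1-r)\,|m-\mathbf 1|^2e^{rG}.
$$

This contributes $-\frac12(1-r)\,(dt_r/dr)\,Q=-t_rQ/2$. Thus $\Gamma'\le0$, and

$$
\Gamma(n)\le\Gamma(0^+)=\Psi\big(\sqrt{(1-n)t},\,b-nt\big).
$$

Theorem 1 applies because $t\le b$, and gives (6.1). ∎

### 6.2 The error probability

Let $|\sigma|$ be the number of negative spins. Denote by

$$
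P_{\rm err}(d)=\mathbb E\,\mu_{\beta h}\{|\sigma|\ge d\}
$$

the probability that a codeword sampled at inverse temperature $\beta$ has at least $d$ wrong bits. If $d$ is the minimum distance, this is the block error probability. Maximum likelihood decoding is the limit $\beta\to\infty$.

**Theorem 4.** *Let $0<\gamma_0<\gamma$ and $\beta>0$. If $\beta<1$, assume that $\beta(2-\beta)\gamma>\gamma_0$. Put*

$$
\rho=\sqrt{\gamma_0/\gamma},\qquad s=\min\{\beta,\max(\rho,\tfrac12)\},\qquad
n=\min\Big\{1,\frac{s(2-s)-\rho^2}{2s^2}\Big\},
$$

*and $E=n\gamma\,[\,s(2-s)-\rho^2-ns^2\,]$. Then $E>0$, and for every linear code and every $d\ge1$,*

$$
P_{\rm err}(d)\le\exp\{H(\gamma_0)-dE\}.
\tag{6.2}
$$

*For $\beta\ge\max(\rho,1/2)$, and in particular for $\beta\ge1$,*

$$
E=\begin{cases}(\sqrt\gamma-\sqrt{\gamma_0})^2,&\gamma\le4\gamma_0,\\ \gamma/2-\gamma_0,&\gamma\ge4\gamma_0 .\end{cases}
\tag{6.3}
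$$

*Proof.* The assumptions give $s(2-s)>\rho^2$, so $n$ and $E$ are positive. Let $X=\sum_{|\sigma|\ge d}e^{\beta h\cdot(\sigma-\mathbf 1)}$, where the sum is over codewords, and put $c=E/(2n)$. Since $s\le\beta$ and $n\le1$,

$$
\mu_{\beta h}\{|\sigma|\ge d\}\le\min(1,X)\le X^{ns/\beta}
\le\Big(\sum_{|\sigma|\ge d}e^{sh\cdot(\sigma-\mathbf 1)}\Big)^{n}
\le e^{-dE}\,e^{nG(sh-c\mathbf 1)} .
$$

The field $sh-c\mathbf 1$ has variance $t=s^2\gamma$ and mean $b=s\gamma-c$, and these satisfy $2b-(1+n)t=\gamma_0$.

The condition $t\le b$ is then equivalent to $(1-n)s^2\le\rho^2$. This is clear if $n=1$. If $n<1$ it reads $3s^2-2s\le\rho^2$, which holds both for $s\le1/2$ and for $s\le\rho$. Theorem 3 now gives (6.2), and (6.3) follows by substitution. ∎

For $\gamma_0>\gamma_c$ we have $H(\gamma_0)=o(N)$. Any fixed fraction of wrong bits is therefore exponentially unlikely throughout the region $\beta(2-\beta)\gamma>\gamma_c$, $\beta\le1$.

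Let us compare (6.3) with the bound of Tillich and Zémor [14]. Let $d$ be the minimum distance, and let $\gamma_B$ be the point at which the maximum likelihood block error probability is $1/2$. For $\gamma>\gamma_B$ they bound this probability by the standard Gaussian tail at $\sqrt d\,(\sqrt\gamma-\sqrt{\gamma_B})$. The corresponding exponent is $\frac12(\sqrt\gamma-\sqrt{\gamma_B})^2$ per unit of distance.

Suppose that $d/\log N\to\infty$ and that $\gamma_B$ has a positive limit. Their bound and Fano's inequality give $H(\gamma_0)=O(1)$ for any fixed $\gamma_0$ above that limit. Hence (6.3) doubles their exponent for $\gamma\le4\gamma_B$, and improves it for all larger $\gamma$.

The function (6.3) is the classical reliability function of orthogonal signals [18, Sec. 8.2]. The simplex code with $2^L$ words and $d=2^{L-1}$ is equivalent to such signals. Take $d\gamma_0=(1+\delta)L\log2$ and keep $\gamma/\gamma_0$ fixed. Then $H(\gamma_0)=o(L)$, and the code attains (6.3) as $L\to\infty$ and then $\delta\to0$. Thus, for $\beta\ge1$, the exponent in (6.2) cannot be multiplied by any constant larger than one.

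## 7. Discussion

Our main result is that, on the Gaussian channel and for $\beta\le1$, every linear code satisfies

$$
H\big(\kappa(\beta)\gamma\big)\le\psi(\gamma,\beta)\le H\big(\beta(2-\beta)\gamma\big).
$$

The free energy above the Nishimori line is thus enclosed by two values of the entropy on that line. The RCM, introduced as a solvable limit of one ensemble, supplies both extreme phase boundaries among all linear codes. For example, a sampling decoder that overestimates the noise variance by a factor of two always retains at least three quarters of the threshold variance.

Two questions are not settled here.

* At a fixed rate, we have not shown that a capacity-achieving linear code has exactly the boundary (5.1). Theorem 2 gives this only in the limit $R\to0$.
* On the binary symmetric channel we obtain the quadratic tangency (Appendix A), but not the optimal curve. The proof of Sec. 4 shifts the mean of the field while keeping the noise fixed, and this has no direct analogue for binary fields.

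## Appendix A. The binary symmetric channel

Here $h=h_0\,y$, where the $y_i=\pm1$ are independent, $\mathbb P(y_i=-1)=p\in(0,1/2)$, and $h_0=h_0(p)=\operatorname{arctanh}(1-2p)$. Put $\Phi(p,a)=\mathbb E\,G(ay)$, and let $H_{\rm b}(p)=\Phi(p,h_0(p))$ be the conditional entropy. We prove that, for every linear code and $0<\beta<1$,

$$
\Phi(p,\beta h_0)\le H_{\rm b}(p'),\qquad
p'=\min\Big\{\frac12,\;p+\frac{16\,h_0^2\,(1-\beta)^2}{1-e^{-4\beta h_0}}\Big\}.
\tag{A.1}
$$

The gauge argument of Sec. 3 applies unchanged and gives $\Phi(p,a)\ge H_{\rm b}(p)$. So if the threshold $p_c$ lies in $(0,1/2)$, the ferromagnetic boundary near $(p_c,1)$ stays within $O((1-\beta)^2)$ of $p_c$.

Let $0<a<h_0$ and draw $\sigma\sim\mu_{ay}$. Define $V$ as before, and put $W=\mathbb E\,y\cdot(\mathbf 1-\sigma)=-\partial_a\Phi$. Let $D$ be the relative entropy of the law of $\xi=\sigma y$ with respect to that of $y$. As in Sec. 4.2,

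$$
0\le D\le(h_0-a)W-\Phi+H_{\rm b}\le(h_0-a)W .
$$

Marton's inequality for product measures [19] provides a copy $y'$ of $y$, coupled to $\xi$, such that

$$
\sum_i\mathbb E\big[\mathbb P(y_i'\ne\xi_i\,|\,\xi)^2\big]\le2D .
$$

By (3.1), $\mathbb E\,G(a\xi)=\Phi+aW$ and $\mathbb E|\nabla G(a\xi)|^2=V$. Convexity at $a\xi$ and Cauchy–Schwarz give $W\le2\sqrt{2VD}$. Therefore $W\le8(h_0-a)V$.

Let $m_i(t)$ denote $m_i$ when the $i$-th field is replaced by $t$. It has the form $\tanh(t+v_i)$ with $v_i\in(-\infty,+\infty]$. For $t\ge-a$ it follows that

$$
1-m_i(t)\ge e^{-2(t+a)}\big(1-m_i(-a)\big)\ge\tfrac12e^{-2(t+a)}(1-m_i^2).
$$

Consequently

$$
\partial_p\Phi=\sum_i\mathbb E\int_{-a}^a\big(1-m_i(t)\big)\,dt\ge\frac{1-e^{-4a}}4\,V,
$$

and so

$$
-\partial_a\Phi\le\frac{32\,(h_0(p)-a)}{1-e^{-4a}}\;\partial_p\Phi .
\tag{A.2}
$$

Start at $(p,\beta h_0)$ and increase $a$ along the path

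$$
\frac{dp}{da}=\frac{32\,(h_0-a)}{1-e^{-4\beta h_0}},
$$

with $h_0$ held at its initial value. The function $h_0(p)$ is decreasing, so by (A.2) $\Phi$ does not decrease until the path meets the Nishimori line. It meets that line at some $a\le h_0$, with a noise level at most $p'$. Since $H_{\rm b}$ is nondecreasing on $[0,1/2]$, (A.1) follows.

## Appendix B. A nonlinear code

For a general code, define $\psi$ as the mean of minus the logarithm of the Gibbs weight of the transmitted word, with that word chosen uniformly. For $0<\beta<1$, we show that (4.1) then fails with any constant $\lambda>\beta$ in place of $\beta(2-\beta)$.

Take $K$ words equal to $+1$ on the first $N_1$ sites, and one word equal to $-1$ there. Add a fixed number of further sites to make the words distinct. Let $N_1\to\infty$ with $A=2N_1\gamma$ fixed, so that the further sites become irrelevant. If $\log Y$ is Gaussian with mean $-A$ and variance $2A$, the limit of $\psi(\gamma,\beta)$ is

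$$
\frac{K\,\mathbb E\log(K+Y^\beta)+\mathbb E\log(1+KY^\beta)}{K+1}
=\log K+\frac{\mathbb E\,Y^\beta-\beta A+o(1)}K\qquad(K\to\infty).
$$

The same formula gives $H(\lambda\gamma)=\log K+(1-\lambda A+o(1))/K$. Hence $\psi(\gamma,\beta)>H(\lambda\gamma)$ once $(\lambda-\beta)A>1$ and $K$, then $N_1$, are large enough.
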